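\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\def\md{{\rm md}}
\def\CD{{\cal D}}
\def\CH{{\cal H}}
\def\CT{{\cal T}}
\def\F{\mathbb{F}}
\def\QED{\hspace*{\fill}$\Box$\medskip}

\title{Markov bases for forests of two-factor interactions: degree at most six on the half fraction of resolution $p$, exponential worst case on quarter fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moves of degree $2$ form a Markov basis for the main effect model of the $2^{p-1}$ design of resolution $p$, and also for every decomposable model of the full factorial design. We determine how far these two facts can be combined. On this half fraction, degree $2$ suffices for a graphical model only when its cliques form a sunflower. If the two-factor interactions form a forest, degree $6$ suffices, and this is sharp. For decomposable models with cliques of size at most $w$, where $3\le w\le p/3$, the worst-case degree has order $2^wp$. A second defining relation destroys these bounds. For each fixed $q\ge2$, the worst-case degree for forests on a regular $2^{p-q}$ design of maximum resolution is $2^{\Theta(p)}$. The lower bounds come from explicit fibers with two elements.
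\end{abstract}

\section{Introduction}

A Markov basis, introduced by Diaconis and Sturmfels (\cite{DS}), makes it possible to carry out an exact conditional test by running a Markov chain. Aoki and Takemura (\cite{AT}) applied this method to counts observed in fractional factorial designs. The method is easiest to use when each move changes only a few observations, that is, when the moves have small degree.

Aoki (\cite{Aoki}) showed that degree $2$ suffices for the main effect model of the $2^{p-1}$ design of resolution $p$. He proposed two extensions, one to $1/4$- and $1/8$-fractions and one to models with interactions. Main effect models have been studied from several sides. The ideal in \cite{Aoki} also occurs in phylogenetics (\cite{SS}), and Ohsugi (\cite{Ohsugi}) has recently given a quadratic Gr\"obner basis for it. Aoki, Hibi and Ohsugi (\cite{AHO}) proved that degree $2$ suffices for quarter fractions. The finiteness theorem of Micha\l ek and Ventura (\cite{MV}), applied to the group $\mathbb{Z}_2^q$, bounds the degree for $2^{p-q}$ designs in terms of $q$ alone.

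Less is known about interactions. Each interaction can be treated as a new factor with a new defining relation (\cite{AHO}), so the results above cover only a bounded number of interactions. On the full factorial design, in contrast, degree $2$ suffices for every decomposable model (Dobra \cite{Dobra}). Markov bases can be arbitrarily complicated (De Loera and Onn \cite{DO}), but that theorem uses a non-decomposable model and many levels.

In this paper we study decomposable models on two-level fractions. For regular designs of maximum resolution and large $p$, the largest degree needed is as follows. The first row and the first column are known, and the other four entries are proved here.
\begin{center}
\begin{tabular}{lccc}\hline
 & main effects & forests of two-factor & decomposable, up to\\
 & only & interactions & three-factor interactions\\ \hline
$2^p$ & $2$ & $2$ & $2$\\
$2^{p-1}$ & $2$ & $6$ & $\Theta(p)$\\
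$2^{p-2}$ & $2$ & $2^{\Theta(p)}$ & $2^{\Theta(p)}$\\ \hline
\end{tabular}
\end{center}
Thus a design and a model which separately need only degree $2$ can together need exponential degree.

Our upper bounds start from the exchanges along a junction tree used in \cite{Dobra}. Recording an extra statistic at each separator is an idea from toric fiber products (\cite{EKS}, \cite{RS}), and shortening a closed walk along a chord is familiar from toric ideals of graphs (\cite{OH}). The lower bounds use zero margins to restrict the support, as in \cite{DO}.

Section 2 describes the designs, the models and the tests. Section 3 states and proves the results, and Section 4 lists some remaining questions.

\section{Conditional tests of graphical models for regular two-level fractional factorial designs}

We code the levels of the $p$ factors by $0$ and $1$. A regular $2^{p-q}$ design is specified by vectors $g_1,\ldots,g_p$ spanning $\F_2^q$. After renaming levels, its set of runs is
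\[
\CD=\Big\{x\in\{0,1\}^p\ \Big|\ \sum_v x_vg_v=0\Big\}.
\]
Each nonzero linear form $\xi$ on $\F_2^q$ gives a word $\{v\mid\xi(g_v)=1\}$, and the {\it resolution} is the smallest size of a word. We write $\CH_p$ for the $2^{p-1}$ design of resolution $p$. Its runs are the points with an even number of ones.

Let $G$ be a graph on the factors. The {\it graphical model} of $G$ states that the counts $y(x)$, $x\in\CD$, are independent Poisson variables whose means satisfy
\[
\log\mu(x)=\sum_{A\ {\rm complete\ in}\ G}\beta_A\prod_{v\in A}(-1)^{x_v}.
\]
The model is {\it decomposable} if $G$ is chordal. A graph without edges gives the main effect model. A forest gives the main effects and one two-factor interaction for each edge.

We regard a vector of counts as a multiset of runs. We call it a {\it table} and call its members {\it rows}. The sufficient statistic is the collection of margins on the cliques (maximal complete sets) of $G$. The tables on $\CD$ with given margins form a {\it fiber}. A conditional test samples from the observed fiber with probabilities proportional to $\prod_x1/y(x)!$, and a Markov chain used for this purpose must be able to visit the whole fiber.

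\begin{example}[cf.\ \cite{AHO}]\label{ex:four}
Let $G$ have vertices $a,b,c,d$, where $ab,bc$ are edges and $ac,bd$ are not. On $\CH_4$ the contrasts satisfy $ab=cd$, $bc=ad$ and $ac=bd$. Whether or not $ad$ and $cd$ are edges, the model spans seven of the eight orthogonal contrasts and misses $ac$. Two tables in a fiber therefore differ by an integer multiple of the contrast $ac$, which has four entries $+1$ and four entries $-1$.
\end{example}

\section{Degrees of Markov bases for models with interactions}

\subsection{Markov basis}

A {\it move} is an integer vector on $\CD$ with zero margins. Its {\it degree} is the sum of its positive entries, which is the number of rows it replaces.

\begin{definition}
A set of moves is a {\it Markov basis} if any two tables in the same fiber can be joined, within the fiber, by adding and subtracting these moves. The {\it Markov degree} $\md(G,\CD)$ is the least $d$ for which the moves of degree at most $d$ form a Markov basis.
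\end{definition}

If a fiber has exactly two elements, their difference belongs, up to sign, to every Markov basis. Such a move is called {\it indispensable}; see \cite{AHT}. A factor which is at level $0$ throughout a table is at level $0$ throughout its fiber. Hence a fiber for an induced subgraph becomes a fiber for $G$ when the other factors are held at $0$.

We use the following known result, which is trivial for $p\le3$.

\medskip\noindent
{\bf Theorem A} (\cite{Aoki}; see also \cite{SS}). {\it If $G$ has no edges, then $\md(G,\CH_p)\le2$.}

\subsection{Main results}

Call $G$ a {\it sunflower} if deleting the vertices adjacent to all other vertices leaves a disjoint union of complete graphs. Let $F_0=0$, $F_1=F_2=1,\ldots$ be the Fibonacci numbers.

\begin{theorem}\label{thm:half}
Let $G$ be a graph on $p$ factors.
\begin{enumerate}
\item[(i)] If $G$ is a sunflower, then $\md(G,\CH_p)\le2$. Otherwise $\md(G,\CH_p)\ge4$.
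\item[(ii)] If $G$ is a forest, then $\md(G,\CH_p)\le6$. Equality holds whenever some component has two vertices of degree at least $3$.
\item[(iii)] If $G$ is chordal with cliques of size at most $w$, where $2\le w<p$, then $\md(G,\CH_p)\le2^w(p-w)$. For $w\ge3$ and $p\ge2w$, some such $G$ has an indispensable move of degree at least $2^{w-3}(p-2w+5)$.
\end{enumerate}
\end{theorem}

For $w=3$ and $p\ge6$, the worst case in (iii) lies between $p-1$ and $8(p-3)$.

\begin{theorem}\label{thm:quarter}
Let $\CD$ be a regular $2^{p-q}$ design with $q\ge2$.
\begin{enumerate}
\item[(i)] If $\CD$ has resolution at least $p/2+2s$ for an integer $s\ge2$, then some forest of maximum degree $3$ has an indispensable move of degree $4(F_{3s}-1)$ on $\CD$.
\item[(ii)] If $G$ is chordal with cliques of size at most $w$, then $\md(G,\CD)\le K^22^K$, where $K=2^{w+3q+1}p$.
\end{enumerate}
\end{theorem}

Distributing the $g_v$ evenly over the nonzero vectors gives resolution at least $2^{q-1}\lfloor p/(2^q-1)\rfloor$. For a design of maximum resolution we may therefore take $s=p/(4(2^q-1))-O_q(1)$, and we obtain the following.

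\begin{corollary}
Fix $q\ge2$. On any regular $2^{p-q}$ design of maximum resolution, the largest Markov degree of a forest is $2^{\Theta(p)}$ as $p\to\infty$. For $q=2$ it is at least a positive constant times $((1+\sqrt5)/2)^{p/4}$.
\end{corollary}

We prove the upper bounds in this subsection and the lower bounds in the next. We first describe tables as objects assembled from their margins.

A chordal graph has a {\it junction tree} $\CT$ (\cite{Lau}). Its nodes $t$ carry complete sets $C_t$, among which every clique occurs, and the nodes containing any one factor form a subtree. The separator of an edge $e=tt'$ is $S_e=C_t\cap C_{t'}$. The two {\it sides} of $e$ are the node sets of the components of $\CT-e$. Assign each factor to one node containing it.

Fix a fiber whose tables have $n$ rows. The margin on $C_t$ is a list of $n$ level combinations. We treat them as distinct objects and call them the {\it cards} at $t$.
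\begin{itemize}
\item The {\it weight} of a card at $t$ is $\sum x_vg_v$, taken over the factors assigned to $t$. The weight of a set of cards is the sum of their weights.
\item A card at $t$ has one {\it port} over each edge $e$ at $t$. The {\it track} of this port is the restriction of the card to $S_e$.
\item A {\it gluing} $\Gamma$ matches, for each edge $e=tt'$, the ports over $e$ at $t$ with those at $t'$, preserving tracks. The matched pairs are its {\it links}.
\end{itemize}
The cards and links form $n$ copies of $\CT$. Each copy spells a point of $\{0,1\}^p$, and we call it a row. A gluing is {\it admissible} if all its rows have weight $0$. The admissible gluings yield exactly the tables of the fiber.

In an admissible gluing, a link cuts its row into two parts of equal weight. This weight is the {\it label} of the link and of its two ports. The labels obey the rule
\begin{equation}\label{eq:rule}
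\mbox{the labels on the ports of a card add up to its weight.}
\end{equation}
Conversely, if the links of a gluing can be labelled so that (\ref{eq:rule}) holds, then the gluing is admissible and these are its labels.

A {\it switch} exchanges the ends of two links which lie over the same edge and have the same track. It alters two rows. The {\it distance} between two gluings is the number of links of one that are missing from the other, so a switch changes distances by at most $2$. Given $d\ge2$, call admissible gluings {\it equivalent} if their tables are connected by moves of degree at most $d$. Two admissible gluings with the same label on every port are equivalent, because one is obtained from the other by switching links of equal label.

\paragraph*{Proof of the upper bound in Theorem \ref{thm:half}(i).}
Let $S$ be the set of vertices adjacent to all others, and let $A_1,\ldots,A_k$ be the components of $G-S$. Let $\CT$ be the star with center $S$ and leaves $S\cup A_i$, with $S$ assigned to the center. The label on a leaf card is its weight, whatever the admissible gluing. For each level combination on $S$, the label vectors of the central cards carrying it therefore form a table on $\CH_k$, or on its translate, with fixed one-dimensional margins. By Theorem A, moves of degree $2$ connect all such tables. Each of these moves is realized by switching two rows over some edges. We can thus reach the labels of any other admissible gluing, up to renaming identical cards.
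\QED

\paragraph*{Proof of Theorem \ref{thm:quarter}(ii).}
By repeating nodes, choose $\CT$ with at most $2p$ nodes, all of degree at most $3$. There are then at most $K$ kinds of labelled cards obeying (\ref{eq:rule}). Let $\phi(\Gamma)$ count the cards of each kind. The vectors $\phi(\Gamma)$ are exactly the nonnegative integer solutions of a system $B\phi=b$. This system prescribes the margin at each node, and requires each combination of track and label to occur equally often at the two ends of each edge.

A column of $B$ has at most four nonzero entries, all $\pm1$. By Hadamard's inequality, its minors are at most $2^K$ in absolute value. The standard bound on Graver bases (\cite[Chapter 4]{Stu}) then shows that every integer vector in $\ker B$ is a sign-compatible sum of integer vectors $z\in\ker B$ with entries at most $K2^K$ in absolute value. So any two solutions are joined, through solutions, by steps $z$ with $\|z\|_1\le K^22^K$.

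To perform a step, choose at most $\|z\|_1$ rows containing the cards to be removed. Replace those cards and glue the resulting collection again, which is possible because $Bz=0$. Finally, gluings with the same $\phi$ are connected by moves of degree $2$.
\QED

For the rest of this subsection let $\CD=\CH_p$, so that weights and labels are $0$ or $1$. Let $d\ge3$, and suppose that the fiber has inequivalent admissible gluings $\Gamma,\Gamma'$. A port is {\it marked} if its labels in $\Gamma$ and $\Gamma'$ differ. A link of $\Gamma$ is {\it loose} if exactly one of its ports is marked. Choose the inequivalent pair with the fewest loose links and, subject to this, with the fewest marked ports.

\begin{lemma}\label{lem:cycle}
The pair can be chosen so that the following hold for some $m>d$, with indices modulo $m$.
\begin{enumerate}
\item[(a)] The loose links form $m$ pairs, called {\rm turns}. The two links of turn $j$ lie over one edge $e_j$. They have the same track, different labels, and their marked ports on the same side.
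\item[(b)] The marked ports form $m$ paths, called {\rm segments}. Segment $i$ runs within a row $r_i$ of $\Gamma$, from a marked port of turn $i-1$ to a marked port of turn $i$.
\item[(c)] $\Gamma'$ is obtained from $\Gamma$ by switching every turn.
\item[(d)] Admissible gluings at distance less than $2m$ are equivalent.
\end{enumerate}
\end{lemma}

\paragraph*{Proof.}
Fix an edge $tt'$ and a track. Let $a_\epsilon$ and $b_\epsilon$ count the loose links on this track with label $\epsilon$ that are marked at $t$ and at $t'$, respectively. In each gluing the label $1$ occurs equally often at the two ends, so $a_0-a_1=b_0-b_1$. If $a_\epsilon b_\epsilon>0$, a switch in $\Gamma$ preserves the labels and removes two loose links, contrary to minimality. Hence $a_0=a_1$ and $b_0=b_1$, and the loose links can be paired into turns.

By (\ref{eq:rule}), each card has an even number of marked ports. Pair them arbitrarily. Together with the links having both ports marked, these pairs form paths in the rows which end at loose links. The paths and the turns form cycles. Switching the turns of one cycle and changing the labels along its paths gives an admissible gluing $\Gamma''$. If there were a second cycle, both $(\Gamma,\Gamma'')$ and $(\Gamma'',\Gamma')$ would have fewer loose links, and one of these pairs is inequivalent. So there is only one cycle. Then $\Gamma''$ has the labels of $\Gamma'$, and we replace $\Gamma'$ by $\Gamma''$.

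Only the rows $r_1,\ldots,r_m$ change, so $m>d$. For any pair of admissible gluings, a loose link is missing from the second gluing. This proves (d).
\QED

Let $N_j$ be the side of $e_j$ containing the unmarked ports of turn $j$. By (b), $N_{j-1}\cap N_j=\emptyset$ and $e_{j-1}\ne e_j$. Switching turn $j$ alone produces two rows of weight $1$:
\[
\begin{array}{rl}
P_j:& r_j\mbox{ with its part over $N_j$ taken from }r_{j+1},\\
M_{j+1}:& r_{j+1}\mbox{ with its part over $N_j$ taken from }r_j.
\end{array}
\]
For each edge $e$, call one side left and the other right. The {\it class} of $P_i$ at $e$ consists of its track over $e$ and the weight of its left part. The class of $M_i$ consists of its track and the weight of its right part. Thus each track has two classes.

Deleting the loose links breaks $\Gamma$ into components. The component containing segment $i$ is {\it body} $i$. A component containing an unmarked port of a turn is a {\it stub} of that turn. We say that $P_i$ {\it reaches} $e$ if body $i$, or one of the stubs linked in $P_i$ to the two ends of segment $i$, has a port over $e$. The same definition applies to $M_i$.

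\begin{lemma}\label{lem:chord}
The bodies are distinct, and no stub is a body. If $P_i$ and $M_j$ reach $e$ and have the same class at $e$, then $j\in\{i-1,i,i+1\}$.
\end{lemma}

\paragraph*{Proof.}
For $i\ne j$, let $\Gamma_{i,j}$ be obtained from $\Gamma$ by switching the turns $i,\ldots,j-1$. Its distances from $\Gamma$ and $\Gamma'$ are less than $2m$, so it is not admissible. Change the labels of $\Gamma$ on segments $i+1,\ldots,j-1$, on the last port of segment $i$, and on the first port of segment $j$. Linked ports of $\Gamma_{i,j}$ now agree, and (\ref{eq:rule}) can fail only at the last card of segment $i$ and the first card of segment $j$. If these cards were in one row, all rows would have weight $0$. Hence segments $i$ and $j$ lie in different rows of $\Gamma_{i,j}$, and these are its only rows of weight $1$.

In particular, the bodies are distinct. Suppose that body $i$ is a stub of turn $k$. If this turn links it in $\Gamma$ to segment $k$, then $i\ne k$ because rows are trees, and segments $i,k$ lie in one row of $\Gamma_{i,k}$. If it links it to segment $k+1$, then $i\ne k+1$, and segments $k+1,i$ lie in one row of $\Gamma_{k+1,i}$. Both are impossible.

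Consequently body $i$ and its two stubs in $P_i$ occur in every $\Gamma_{i,j}$, with the same labels and the same failing card. The weight of a part cut off by a link equals the label of the link, plus $1$ if the part contains the failing card. So if $P_i$ reaches $e$, the row of $\Gamma_{i,j}$ through segment $i$ has the same track and side weights at $e$ as $P_i$. The same holds for $M_j$.

If the classes agree, switching these two rows over $e$ gives an admissible gluing. If moreover $j\notin\{i-1,i,i+1\}$, the number $h$ of switched turns satisfies $2\le h\le m-2$. The new gluing is within distance $2h+2<2m$ of $\Gamma$ and within distance $2(m-h)+2<2m$ of $\Gamma'$. This contradicts Lemma \ref{lem:cycle}(d).
\QED

We need some terms for positions relative to an edge $e$. Turn $j$ is {\it at} $e$ if $e_j=e$, and {\it covers} $e$ if $N_j$ contains both ends of $e$. It {\it lies on} that side of $e$ which contains the end of $e_j$ in $N_j$. An index $i$ {\it crosses} $e$ if segment $i$ has a port over $e$, or equivalently if turns $i-1$ and $i$ lie on different sides. The number of crossing indices is even. Each index $i$ is of exactly one of three kinds:
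\begin{itemize}
\item {\it paired}: $i\in\{j,j+1\}$ for a turn $j$, necessarily unique, which is at $e$ or covers $e$;
\item {\it lone}: $i$ crosses $e$, and $e\ne e_{i-1},e_i$;
\item {\it idle}: $N_{i-1}$ and $N_i$ are contained in the same side of $e$.
\end{itemize}
The crossing indices that are not lone come in pairs, so the number of lone indices is even. The classes at $e$ have the following properties.
\begin{enumerate}
\item[(C1)] If $i$ crosses $e$, then $P_i$ and $M_i$ reach $e$ and have the same class, on the track of $r_i$. We call it the class of $i$.
\item[(C2)] If $i$ is idle, then $P_i$ and $M_i$ have the two different classes of one track.
\item[(C3)] Let turn $j$ be at $e$ or cover $e$. Then $P_j,P_{j+1}$ have the same class, and so do $M_j,M_{j+1}$. If these four rows reach $e$, then for $l\ne j,j+1$ no $M_l$ reaching $e$ has the former class, and no $P_l$ reaching $e$ has the latter.
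\end{enumerate}
Indeed, $P_i$ and $M_i$ arise from $r_i$ by replacing the part over $N_i$ and over $N_{i-1}$, respectively, by a part of the opposite weight. This gives (C1) and (C2). In (C3), one side of $e$ is contained in $N_j$. Over $N_j$, the rows $P_j,P_{j+1}$ agree with $r_{j+1}$, and $M_j,M_{j+1}$ agree with $r_j$. The last assertion follows from Lemma \ref{lem:chord}, since $m\ge4$.

\paragraph*{Proof of the upper bound in Theorem \ref{thm:half}(iii).}
Take $d=2^w(p-w)$ and let the nodes of $\CT$ be the cliques. By (C1) and (C3), distinct turns at one edge have distinct classes there. Hence $m\le\sum_e2^{|S_e|+1}$. If the largest clique has size $w'\le w$, then $\CT$ has at most $p-w'$ edges, and $|S_e|\le w'-1$. So $m\le2^{w'}(p-w')\le d$, a contradiction.
\QED

\paragraph*{Proof of the upper bound in Theorem \ref{thm:half}(ii).}
By adding a factor held at $0$, we may assume that $G$ is a tree. Let $\CT$ be the subdivision of $G$. It has a {\it vertex node} $\{v\}$, to which $v$ is assigned, for each factor, and an {\it edge node} $\{u,v\}$ for each edge. Every edge of $\CT$ has two tracks and four classes. Every node of degree at least $3$ is a vertex node, and at a vertex node all ports of a card have the same track. Take $d=6$, so that $m\ge7$.

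\medskip\noindent
{\it Step 1. No stub belongs to two turns.}

Suppose that turns $k\ne l$ share a stub, and choose them with $e_k$ and $e_l$ as close as possible. The stub lies over $N_k\cap N_l$, so each of the two turns covers the edge of the other. Put $e=e_l$. The other stub of turn $k$ also has a port over $e$, since a loose link on the way would give a closer pair. Thus $P_k,P_{k+1},M_k,M_{k+1}$ reach $e$.

Turns $k-1,k,k+1$ lie on the side $N_l$, while turns $l-1,l+1$ lie on the other side. Let $a,\ldots,b-1$ be the maximal run of consecutive turns on the side $N_l$ that contains $k$. It avoids $l-1,l,l+1$. Hence the indices $a$ and $b$ cross $e$, are not adjacent, and differ from $l$ and $l+1$. By Lemma \ref{lem:chord} and (C3), the indices $a,b,l$ have three different classes. By (C3), both $P_k$ and $M_{k+1}$ have the fourth class.

Switch turn $k$, and then switch $P_k$ and $M_{k+1}$ over $e$. The result is admissible and differs from $\Gamma$ in only two rows, so it is equivalent to $\Gamma$. The second switch removes a link of turn $l$, which is missing from $\Gamma'$. The distance to $\Gamma'$ is therefore at most $2m-1$, contradicting Lemma \ref{lem:cycle}(d).

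It follows that each of $r_i,P_i,M_i$ consists of body $i$ and two stubs. So the rows $r_i$ are distinct, and all $P_i,M_i$ reach every edge.

\medskip\noindent
{\it Step 2. A lone index shares its class with no other crossing index.}

Otherwise the two indices are $j,j+1$ for some $j$, and the edge $e$ in question differs from $e_j$. Switch turn $j$, and then switch $P_j$ and $M_{j+1}$ over $e$. The result is admissible, equivalent to $\Gamma$, and within distance $2m$ of $\Gamma'$. Its labels differ from those of $\Gamma$ exactly on the ports of segments $j,j+1$ between $e_j$ and $e$. Paired with $\Gamma'$, it has at most $2m$ loose links and fewer marked ports, contrary to minimality.

\medskip\noindent
{\it Step 3. If segments $j$ and $j+1$, followed from turn $j$, leave a node $t$ over different edges, then $r_j$ and $r_{j+1}$ have different levels at the vertex node $t$.}

Suppose that the levels agree. Switch $r_j$ and $r_{j+1}$ over the edge by which segment $j$ leaves $t$. If the new rows have weight $1$, switch them over $e_j$ as well. This gives an admissible gluing $\Gamma^*$ equivalent to $\Gamma$. One of its rows, say $r$, contains both the stub of $r_j$ at turn $j-1$ and the stub of $r_{j+1}$ at turn $j+1$.

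In $\Gamma^*$, exchange the two stubs of each turn $i\ne j$. Each of the $m-1$ rows $r,r_{j+2},\ldots,r_{j-1}$ trades two stubs for stubs of the opposite weights, so the result is admissible. It is within distance $2m-2$ of $\Gamma^*$, and it shares all but two rows with $\Gamma'$. This makes $\Gamma$ and $\Gamma'$ equivalent, a contradiction.

\medskip\noindent
{\it Step 4. No edge $e$ satisfies either of the following conditions.}
\begin{enumerate}
\item[($\alpha$)] Some turn is at $e$, and some index is lone.
\item[($\beta$)] No turn covers $e$, and each track has a lone index.
\end{enumerate}
Assume ($\alpha$) or ($\beta$). We claim that, for each turn $j$ at $e$ or covering $e$, the rows $P_j,P_{j+1},M_j,M_{j+1}$ have a single class. For a turn at $e$ this follows from (C1) and (C3). A covering turn occurs only under ($\alpha$). In that case two lone indices and a turn at $e$ occupy three classes, and (C3) puts all four rows in the fourth. This proves the claim. By (C3), the class of such a pair $\{j,j+1\}$ contains no other $P_l$ or $M_l$.

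Every index $i$ now has $P_i$ and $M_i$ on one track. A track with a lone index carries at most three indices. Indeed, if it carries a pair, then it has no idle index, by (C2). If it does not, every idle index on it is adjacent to every lone index on it, by Lemma \ref{lem:chord}. This allows one lone and two idle indices, or two lone indices and one idle index.

Since $m\ge7$, some track has no lone index. So ($\alpha$) holds, and the other track has two lone indices. The track without lone indices carries the turn at $e$, so it has no idle index and at most two pairs. Therefore $m=7$. After a cyclic shift, $1$ and $3$ are lone, $2$ is idle, and the pairs are $\{4,5\}$ and $\{6,7\}$.

The sets $N_1,N_2$ are contained in one side $L$ of $e$, and $N_3,N_7$ in the other side $L'$. Each of $N_4,N_6$ contains a side of $e$. Since $N_4\cap N_3=N_6\cap N_7=\emptyset$, both contain $L$. Let $t\in L$ be the node at which the paths between the disjoint sets $N_1,N_2,L'$ meet. By Step 3, $r_1$ and $r_3$ have the same level $x$ at $t$, and $r_2$ has level $1-x$.

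At the edge from $t$ toward $L'$, the crossing indices $1$ and $3$ occupy both classes of track $x$. By (C3), $P_4$ and $M_6$ therefore have level $1-x$ at $t$. At the edge from $t$ toward $N_1$, the crossing index $2$ occupies one class of track $1-x$. So $P_4$ and $M_6$ both have the other class, contradicting Lemma \ref{lem:chord}.

\medskip\noindent
{\it Step 5. Conclusion.} There are three cases.
\begin{enumerate}
\item Suppose that $N_i\subsetneq N_j$ for some $i,j$, and put $e=e_j$. Turns $i$ and $j+1$ are not at $e$ and lie on different sides. The two neighbors of any turn at $e$ are not at $e$ and lie on the same side. Going around the cycle, we therefore find two consecutive turns which are not at $e$ and lie on different sides. The index between them is lone, so ($\alpha$) holds.

\item Suppose that there is no such inclusion, and that $N_{j-1}\ne N_{j+1}$ for some $j$. These two sides are not nested and both miss $N_j$, so they are disjoint. Let $t$ be the node at which the paths between $N_{j-1},N_j,N_{j+1}$ meet, and let $e$ be the edge from $t$ toward $N_j$. By Step 3, $j$ and $j+1$ cross $e$ on different tracks. Hence $e\ne e_j$, and both are lone. If a turn $k$ covered $e$, then $N_k$ would properly contain $N_j$ or $N_{j+1}$. So ($\beta$) holds.

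\item Suppose that $N_{j-1}=N_{j+1}$ for all $j$. Then $m$ is even, $m\ge8$, and all segments run between $e_1$ and $e_2$. By Step 2 an edge has at most four lone indices, so $e_1$ and $e_2$ meet at a node $t$. If $t$ is a vertex node, all $r_i$ have the same level there. If $t$ is an edge node, its cards have weight $0$, so each $r_i$ has the same label over $e_1$ and $e_2$, and this label alternates with $i$. In either case the odd indices have at most two classes at $e_1$. But the $m/2\ge4$ odd turns are all at $e_1$ and need distinct classes.
\end{enumerate}
Each case gives a contradiction.
\QED

\subsection{Indispensable moves of large degree}

The lower bounds in Theorem \ref{thm:half}(ii) and (iii) come from one construction, in which a choice made for two rows is passed along a chain.

\begin{lemma}\label{lem:chain}
Partition the factors into $U$ and $A$. Suppose that $A$ contains no edge and that the neighbors of each $a\in A$ form a complete set. Let $\tau_0,\ldots,\tau_k\in\{0,1\}^U$, $k\ge1$, be distinct. Suppose that the table containing each $\tau_i$ twice is the only table on $\{0,1\}^U$ with its margins on the complete subsets of $U$. For $a\in A$, partition $\{0,\ldots,k\}$ into {\rm blocks} according to the restriction of $\tau_i$ to the neighbors of $a$. Assume that
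\begin{enumerate}
\item $\{i-1,i\}$ is a block of some $\alpha_i\in A$, for each $i=1,\ldots,k$;
\item $\{0\}$ is a block of two distinct factors $b,c\in A$, and $\{k\}$ is a block of two distinct factors $b',c'\in A$.
\end{enumerate}
Then the model of $G$ on $\CH_p$ has an indispensable move of degree $2(k+1)$.
\end{lemma}

\paragraph*{Proof.}
Say that a row has type $i$ if its restriction to $U$ is $\tau_i$. We prescribe the margins as follows. There are two rows of each type. On each of the $k+4$ blocks named above, the corresponding factor has level $1$ in half of the rows. On all its other blocks, a factor of $A$ has level $0$.

In the two rows of type $0$, each of $b$ and $c$ takes both levels, so $b+c$ has the same parity in both rows. The defining relation then gives $\alpha_1$ the same level $\epsilon$ in both rows, and each $\epsilon\in\{0,1\}$ determines the two rows. The margin of $\alpha_1$ forces $\alpha_1=1-\epsilon$ in both rows of type $1$. If $k>1$, the defining relation fixes $\alpha_2$ in these rows, and so on. Finally $\alpha_k$ is fixed in the rows of type $k$. This fixes the parity of $b'+c'$, and the margins of $b',c'$ complete these rows in exactly one way.

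Hence the fiber has two tables, one for each $\epsilon$. They have no common row, because changing $\epsilon$ changes $\alpha_i$ in all rows of types $i-1$ and $i$.
\QED

\paragraph*{Proof of the lower bounds in Theorem \ref{thm:half}.}
(i) If $G$ is not a sunflower, it has an induced path $a,b,c$ in which $b$ is not adjacent to some further vertex $d$. Hold the other factors at $0$ and apply Example \ref{ex:four}.

(ii) Let $U$ be the path joining two vertices $u,v$ of degree at least $3$, listed from $u$ to $v$. Let $A$ consist of two further neighbors of $u$ and two further neighbors of $v$, and hold the other factors at $0$. Take $\tau_0=00\cdots0$, $\tau_1=10\cdots0$ and $\tau_2=11\cdots1$. The margins force all factors of $U-u$ to be equal, so they determine this table. The neighbors of $u$ in $A$ have blocks $\{0\},\{1,2\}$, and those of $v$ have blocks $\{0,1\},\{2\}$. Lemma \ref{lem:chain} gives degree $6$.

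(iii) First let $w=3$ and $h\ge2$. Let $U=\{u_1,\ldots,u_h\}$, where $u_i$ and $u_j$ are adjacent if $1\le|i-j|\le2$. Let $A=\{a_0,\ldots,a_{h+1}\}$, where $a_i$ is adjacent to those of $u_{i-1},u_{i+1}$ that exist. This graph is chordal, with cliques of size at most $3$. For $0\le j\le h$, let $\tau_j$ have $u_i=1$ exactly for $i\le j$. The margins force $u_1\ge\cdots\ge u_h$, so they determine the table on $U$. The set $\{i-1,i\}$ is a block of $a_i$ for $1\le i\le h$. Moreover $\{0\}$ is a block of $a_0$ and $a_2$, and $\{h\}$ is a block of $a_{h-1}$ and $a_{h+1}$. So Lemma \ref{lem:chain} applies.

For $w=3+\nu$ with $\nu\ge1$, add to $U$ factors $v_1,\ldots,v_\nu$, adjacent to each other and to all $u_i$ and $a_i$. Add to $A$ factors $c_1,\ldots,c_\nu$. Join $c_l$ to all $v_i$ with $i\ne l$. Also join $c_1$ to $u_h$, and join $c_l$ to $u_1$ for $l\ge2$. The graph is chordal, with cliques of size at most $w$.

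List $\{0,1\}^\nu$ as the reflected Gray code $\gamma_0,\gamma_1,\ldots$. Here $\gamma_i$ and $\gamma_{i+1}$ differ in one coordinate, which is the first coordinate exactly when $i$ is even. List all points $(\gamma_i,\tau_j)$ by increasing $i$, with $j$ increasing for even $i$ and decreasing for odd $i$. The margins again determine the table on $U$. Consecutive points with the same $i$ form a block of some $a_j$, and the two ends of the list are singleton blocks as before. The two points at the passage from $i$ to $i+1$ form a block of $c_l$, where $l$ is the coordinate that changes.

For every $\nu\ge0$ we thus have $p=2h+2+2\nu$ factors and an indispensable move of degree $2^{\nu+1}(h+1)=2^{w-3}(p-2w+6)$. This covers all even $p\ge2w$. For odd $p$, add an isolated factor held at $0$.
\QED

With a second defining relation, one factor can be traded for two others. We arrange these trades so that their numbers satisfy the Fibonacci recurrence. A linear function of the margins excludes all other rows.

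\paragraph*{Proof of Theorem \ref{thm:quarter}(i).}
Let $R$ be the resolution, let $g\ne0$, and let $n_g$ be the number of factors with $g_v=g$. These factors lie in all $2^{q-1}$ words with $\xi(g)=1$, and any other factor lies in at most half of those words. Hence $R\le n_g+(p-n_g)/2$, and so $n_g\ge2R-p\ge4s$.

Identify a two-dimensional subspace of $\F_2^q$ with the field $\{0,1,\omega,\omega^2\}$, so that $\omega^l+\omega^{l+1}=\omega^{l+2}$. Put $h=3s-3$ and choose distinct factors with the following vectors.
\[
\begin{array}{l|l}
\mbox{factors}&g_v\\ \hline
b,\ c,\ b',\ c'&1\\
a_l,\ a'_l,\ u_{l-1},\ u'_{l-1}\quad(1\le l\le h)&\omega^l\\
a_{h+1}&\omega^{h+1}\\
a_{h+2},\ u_h,\ u'_h&\omega^{h+2}
\end{array}
\]
Each of the $3s$ exponents is used at most four times, so there are enough factors. Let $G$ consist of the path $u_0\cdots u_hu'_h\cdots u'_0$, the edges $bu_0$, $cu_0$, $b'u'_0$, $c'u'_0$, and the edges $a_lu_l$, $a'_lu'_l$ for $1\le l\le h$. All other vertices are isolated. Factors not in the list are held at $0$. We use the name of a factor also for its level.

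By zero cells in the margins of the edges, we impose
\begin{equation}\label{eq:zeros}
u_h+u'_h=1,\qquad u_0\le\cdots\le u_h,\qquad b,c\le u_0,\qquad a_l\le u_l\ \ (1\le l\le h),
\end{equation}
together with the primed inequalities. A row with $u_h=1$ has {\it type} $j$ if $j$ is the least index with $u_j=1$. All its primed factors are $0$. Types $j'$ are defined symmetrically, with $a_{h+1}$ and $a_{h+2}$ serving for both halves.

Write $a_0$ for $b+c$ modulo $2$. In a row of type $j$ we have $a_l=0$ for $l<j$, and the path contributes $\sum_{l=j}^{h-1}\omega^{l+1}+\omega^{h+2}=\omega^{j+2}$. Such a row therefore belongs to $\CD$ exactly when the set $I=\{l\mid a_l=1\}\subseteq\{j,\ldots,h+2\}$ satisfies
\[
\sum_{l\in I}\omega^l=\omega^{j+2}.
\]
The solutions within $\{j,j+1,j+2\}$ are $I=\{j,j+1\}$ and $I=\{j+2\}$. Call the corresponding rows {\it long} and {\it short}. Define the {\it cost} of a row as $\sum_{l\in I}F_l$. Long and short rows of type $j$ cost $F_{j+2}$, while every other row of that type costs at least $F_{j+3}>F_{j+2}$. The same holds for type $j'$. Since $F_0=0$, the total cost of a table is determined by its margins.

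Let $X$ have $2F_{j+1}$ rows of each of the types $j$ and $j'$, for $0\le j\le h$. For even $j$ the rows of type $j$ are long and those of type $j'$ are short. For odd $j$ it is the reverse. The two rows of type $0$ have $(b,c)=(1,0),(0,1)$, and the two rows of type $0'$ have $(b',c')=(0,0),(1,1)$.

Let $Z$ be in the fiber of $X$. It satisfies (\ref{eq:zeros}) and has as many rows of each type as $X$. Its total cost is the least possible for these numbers, so all its rows are long or short. Let $z_j$ be the number of long rows of type $j$ in $Z$ minus the number in $X$, and define $z'_j$ likewise. The margins of $a_1,\ldots,a_h$ give
\[
z_0+z_1=0,\qquad z_l+z_{l-1}-z_{l-2}=0\quad(2\le l\le h).
\]
Thus $z_j=(-1)^jF_{j+1}z_0$, and similarly $z'_j=(-1)^jF_{j+1}z'_0$. The margins of $a_{h+2}$ and $a_{h+1}$ give
\[
z_h+z'_h=0,\qquad z_h-z_{h-1}+z'_h-z'_{h-1}=0,
\]
which amount to $z'_0=-z_0$.

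Each of $b,c$ takes both levels in the two rows of type $0$. These rows are therefore both long or both short, and either choice determines them. The same holds for type $0'$. Hence $z_0\in\{0,-2\}$. If $z_0=0$, then $Z=X$. If $z_0=-2$, then $Z$ is the table $Y$ in which long and short are interchanged in every type. This table has the same one-dimensional margins as $X$ and satisfies (\ref{eq:zeros}). Every edge margin has a zero cell, so $Y$ lies in the fiber.

The fiber is therefore $\{X,Y\}$. These tables have no common row, and each has $4\sum_{j=0}^hF_{j+1}=4(F_{3s}-1)$ rows.
\QED

\subsection{Example}

Consider the $2^{6-1}_{\rm VI}$ design ${\bf ABCDEF}={\bf I}$, with all main effects and the interactions ${\bf AB}$, ${\bf AC}$, ${\bf AD}$, ${\bf BE}$, ${\bf BF}$. Lemma \ref{lem:chain} gives the fiber consisting of the following two tables.
\[
\begin{array}{cccccc}
\bf A&\bf B&\bf C&\bf D&\bf E&\bf F\\ \hline
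0&0&0&0&0&0\\
0&0&1&1&0&0\\
1&0&0&0&1&0\\
1&0&0&0&1&0\\
1&1&0&1&1&0\\
1&1&0&1&0&1
\end{array}
\qquad\qquad
\begin{array}{cccccc}
\bf A&\bf B&\bf C&\bf D&\bf E&\bf F\\ \hline
0&0&1&0&1&0\\
0&0&0&1&1&0\\
1&0&0&1&0&0\\
1&0&0&1&0&0\\
1&1&0&0&0&0\\
1&1&0&0&1&1
\end{array}
\]
Each has conditional probability $1/2$, and a chain using moves of degree at most $5$ never passes from one to the other. So the worst case for forests on $\CH_p$ is already attained with $32$ runs.

For comparison, Theorem \ref{thm:quarter} gives a forest with an indispensable move of degree $2{,}436$ on the $2^{60-2}$ design of resolution $40$. On the $2^{120-2}$ design of resolution $80$ it gives degree $3{,}328{,}156$. The same forests need degree at most $6$ on $\CH_{60}$ and $\CH_{120}$.

\section{Discussion}

Among graphical models on $\CH_p$, the degree-$2$ theorem of \cite{Aoki} extends exactly to sunflowers. The degree stays bounded for forests. This boundedness fails if we allow either three-factor interactions or a second defining relation, and maximum resolution does not prevent the failure.

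Several questions remain. If a forest is not a sunflower and each component has at most one vertex of degree at least $3$, we have shown only that its Markov degree on $\CH_p$ lies between $4$ and $6$. We have not determined the best constant in Theorem \ref{thm:half}(iii) or the best exponent in Theorem \ref{thm:quarter}. Finally, our examples of large degree have zero cells in their margins. It would be useful to know which degrees are needed when all margins are positive.

\end{document}
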